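\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\osc}{\mathsf{osc}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Gaussian approximation for high-dimensional online learning\\ with application to transductive and Markovian prediction}
\author{Claude}
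\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cover's theorem describes all regret guarantees that are attainable in one-dimensional online prediction. Zhang and Ramdas recently turned it into a Gaussian criterion that is accurate up to an additive $O(\log T)$ over $T$ rounds. We prove such a criterion in every dimension, with an error that does not depend on $T$, for a learner who is given an upper bound $\bm B$ on the Gram matrix of the gain vectors. For $N$ experts with gains in $[0,1]$, the minimax regret lies between $\E\max_iY_i$ and $\E\max_iY_i+4\log N$, where $\bm Y\sim\mathcal N(\bm0,\bm B)$ may be degenerate. For any compact convex action set in $\R^d$ and gains in the Euclidean unit ball, a perturbed-leader method attains the Gaussian value up to $O(\sqrt{\log 2d})$ times the Gaussian width of the set. Both errors have optimal order on the simplex. We use these bounds to obtain proper learners with exact leading terms for transductive classification and for linear prediction from Markovian features.
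\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Online linear optimization is a basic model of sequential decision making. It contains prediction with expert advice, underlies most algorithms for online convex optimization, and serves as a subroutine in boosting and equilibrium computation.

A learner in this model faces a tradeoff, since lower regret against one action has to be paid for with higher regret against others. Bounds that hold up to constant factors cannot describe this tradeoff. In one dimension, \citet{cover} described it exactly: a guarantee is attainable against binary sequences if and only if it holds on average for a simple random walk. \citet{koolen} computed the corresponding frontier for two experts. \citet{kobzar} and \citet{greenstreet} attained the optimal leading constant of the worst-case regret for two experts with Gaussian potentials. Most recently, \citet{zhang} used Stein's method to realize every convex Lipschitz tradeoff within an additive $O(\log T)$ of its Gaussian value. They call such bounds \emph{additively sharp}. Their theory is one-dimensional, and their lower bound has error $O(1)$. Two questions therefore remain. Does a Gaussian criterion hold in higher dimensions, and at what cost in the dimension? And must the error grow with $T$?

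The first part of this paper answers both questions in the multivariate model that has a Gaussian limit, where the learner knows a bound on the Gram matrix of the gains. Existing central limit theorems suggest that the error will be polynomial in either the dimension or the horizon. The Wasserstein bound for martingales of \citet{wu} grows linearly with the dimension. Bounds for a maximum of $N$ coordinates have order $T^{1/3}\log^{2/3}N$, or $T^{1/4}\log^{3/4}N$ for symmetric increments \citep{talagrand,chatterjee}. We show that the worst-case error for $N$ experts has order $\log N$.

The second part turns to supervised learning. There the Gram matrix of the gains is controlled by the features, whatever labels the adversary chooses. It can therefore be computed from an unlabeled pool or estimated from an initial segment of the data.

\paragraph{Summary of the contributions.}
Our general results are the following.
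\begin{itemize}
\item Theorem~\ref{thm:experts} determines which regret vectors are attainable against $N$ experts, up to an additive $4\log N$. Theorem~\ref{thm:general} treats all convex tradeoffs on all compact convex action sets. In one dimension it reduces the error $O(\log T)$ to $O(1)$. Theorem~\ref{thm:lower} shows that the dependence on the dimension cannot be improved in either result.
\item Lemma~\ref{lem:fisher} bounds the third derivative of a Gaussian-smoothed maximum by a Fisher information. It leads to Corollary~\ref{cor:martingale}, a Gaussian approximation for expected maxima of martingales with error $O(\log N)$ and no non-degeneracy condition.
\end{itemize}
We then give two applications.
\begin{itemize}
\item Theorem~\ref{thm:vc} concerns a class of VC dimension $V$ and a known pool of $T$ points. A proper learner that commits before seeing the next point comes within $12V\log(eT/V)$ of the best improper learner that knows the whole order in advance.
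\item Theorem~\ref{thm:markov} attains the exact leading constant of the regret for linear prediction with Markovian features of unknown covariance and adversarial losses.
\end{itemize}

\paragraph{Notation.}
Vectors and matrices are set in bold. We write $\preceq$ for the semidefinite order, $\|\bm v\|_{\bm Q}^2=\bm v^\top\bm Q\bm v$, and $\osc(\bm v)=\max_iv_i-\min_iv_i$. Logarithms and ratios of vectors are entrywise, while functions of symmetric matrices act on the eigenvalues. The vector $\bm Z$ is standard Gaussian, and $\epsilon_1,\epsilon_2,\ldots$ are independent uniform signs. The Gaussian width of a set is $\omega(\K)=\E\sup_{\bm w\in\K}\ip{\bm w}{\bm Z}$. The derivative in direction $\bm g$ is $\partial_{\bm g}$. The letter $C$ denotes universal constants, and $a\lesssim b$ means $a\le Cb$.

\section{Online learning under a covariance budget}\label{sec:setting}

Let $\K\subset\R^d$ be compact and convex. In round $t$ the learner plays $\bm w_t\in\K$, the adversary reveals $\bm g_t\in\R^d$, and the learner gains $\ip{\bm w_t}{\bm g_t}$. Put $\bm S_t=\sum_{s\le t}\bm g_s$ and $\Reg_T(\bm w)=\sum_{t\le T}\ip{\bm w-\bm w_t}{\bm g_t}$.

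\begin{assumption}\label{as:budget}
The learner knows a matrix $\bm B\succeq\bm0$ such that the remaining budget
\[
\bm P_t:=\bm B-\sum_{s\le t}\bm g_s\bm g_s^\top
\]
is positive semidefinite for every $t$.
\end{assumption}

We consider two normalizations of the individual gains.

\begin{assumption}\label{as:steps}
One of the following holds.
\begin{enumerate}
\item[(a)] \emph{Expert advice:} $\K$ is the probability simplex in dimension $d=N$, and $\osc(\bm g_t)\le1$ for all $t$.
\item[(b)] \emph{General action set:} $\K$ is arbitrary, and $\|\bm g_t\|_2\le1$ for all $t$.
\end{enumerate}
\end{assumption}

A tradeoff is specified by a regret allowance $c:\K\to(-\infty,\infty]$ that is bounded below and not identically infinite. It is encoded by the convex function
\begin{equation}\label{eq:psi}
\psi(\bm x)=\sup_{\bm w\in\K}\{\ip{\bm w}{\bm x}-c(\bm w)\}.
\end{equation}
Every finite convex function with subgradients in $\K$ arises in this way. The amount by which the learner exceeds the allowance is
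\[
\sup_{\bm w\in\K}\{\Reg_T(\bm w)-c(\bm w)\}=\psi(\bm S_T)-\sum_{t=1}^T\ip{\bm w_t}{\bm g_t}.
\]
Let $\V(\psi,\bm B)$ be the infimum over strategies of the supremum of this quantity over all finite sequences that satisfy the assumptions. Let $\V_T(\psi,\bm B)\le\V(\psi,\bm B)$ be the same value for sequences of length $T$. The choice $c=0$ gives the minimax regret. For experts we specify one allowance per expert and use $\psi_{\bm c}(\bm x)=\max_i(x_i-c_i)$ with $\bm c\in\R^N$.

Our benchmark is the \emph{Gaussian value}
\[
\G(\psi,\bm B):=\E\,\psi(\bm B^{1/2}\bm Z).
\]
If the gains form a martingale difference sequence, every learner has expected gain zero, and so
\begin{equation}\label{eq:random}
\V_T(\psi,\bm B)\ge\E\,\psi(\bm S_T).
\end{equation}
For large $n$, the adversary may cycle $n$ times through the columns of $\bm B^{1/2}/\sqrt n$ with independent random signs. Since $\psi$ is Lipschitz and $\E\|\bm S_T\|_2^2=\Tr(\bm B)$, the central limit theorem gives
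\begin{equation}\label{eq:easy}
\V(\psi,\bm B)\ge\G(\psi,\bm B).
\end{equation}
Our task is to prove the converse.

\begin{remark}
When $d=1$ and $|g_t|\le1$, Assumption~\ref{as:budget} holds automatically with $B=T$. The model thus contains those of \citet{cover} and of \citet{zhang} with bounded adversaries. When $d>1$, the Gram matrices of bounded sequences have no largest element. Without a budget, the limit of the experts game solves a nonlinear equation in place of the heat equation \citep{drenska,calder}. Budgets of this kind have been used for option pricing \citep{afw} and for minimax linear regression \citep{bartlett}.
\end{remark}

\section{Main results}

Section~\ref{sec:regret} states the algorithms, their guarantees and the lower bounds. Section~\ref{sec:comparison} gives the inequalities behind the result for experts, together with their consequence for martingales.

\subsection{Additively sharp regret bounds}\label{sec:regret}

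We start with expert advice. Fix a probability vector $\bm\pi$ with positive entries and a temperature $\mu>0$. For $\bm P\succeq\bm0$, define
\begin{equation}\label{eq:F}
F_{\bm P}(\bm z)=\mu\,\E\log\sum_{i=1}^N\pi_i\exp\Big(\frac{(\bm z+\bm P^{1/2}\bm Z)_i}{\mu}\Big),
\qquad \bm p_{\bm P}(\bm z)=\nabla F_{\bm P}(\bm z).
\end{equation}
The vector $\bm p_{\bm P}(\bm z)$ consists of exponential weights averaged over a Gaussian perturbation. For $\lambda>-\mu/2$, the equation
\begin{equation}\label{eq:fixed}
\bm z+\lambda\log\big(\bm p_{\bm P}(\bm z)/\bm\pi\big)=\bm x
\end{equation}
has a unique solution $\bm z$ (Lemma~\ref{lem:fixed}). In terms of this solution, set
\[
U(\bm x,\bm P)=F_{\bm P}(\bm z),\qquad \bm q(\bm x,\bm P)=\bm p_{\bm P}(\bm z).
\]

\begin{theorem}[Expert advice]\label{thm:experts}
Let Assumptions~\ref{as:budget} and~\ref{as:steps}(a) hold, and fix $\bm c\in\R^N$. With $\lambda=\mu=2$, the strategy $\bm w_t=\bm q(\bm S_{t-1}-\bm c,\bm P_{t-1})$ guarantees
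\[
\Reg_T(\bm e_i)\le c_i+\G(\psi_{\bm c},\bm B)+4\log\frac1{\pi_i}
\]
for every $T$ and every expert $i$. In particular,
\[
0\le\V(\psi_{\bm c},\bm B)-\G(\psi_{\bm c},\bm B)\le4\log N .
\]
\end{theorem}

The proof is in Appendix~\ref{app:experts}. The theorem is a version of Cover's criterion for any number of experts. If the regret vector $\bm c$ is attainable, then $\G(\psi_{\bm c},\bm B)\le0$. Conversely, this inequality makes $\bm c+(4\log N)\bm1$ attainable. For comparison, tuned second-order bounds \citep{cms} have a leading term of order $\sqrt{\max_iB_{ii}\log N}$. That is the union-bound estimate of the Gaussian value, and it can be too large by a factor of order $\sqrt{\log N}$ when the experts are correlated.

To compute the play, one can iterate the map $\bm z\mapsto(\bm x+\bm z)/2-\log(\bm p_{\bm P}(\bm z)/\bm\pi)$, which contracts the maximum norm by a factor $1/2$. Each entry of $\bm p_{\bm P}(\bm z)$ is the integral of a log-concave function, so the polynomial-time integration methods of \citet{lovasz} apply.

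For general action sets, we follow a leader perturbed by a slightly inflated version of the remaining budget. Let $\alpha=\sqrt{8\log(2d)}$. Let $\mathcal J$ consist of $0$ and the integers $\lceil\log_4(1+b)\rceil$, where $b$ ranges over the eigenvalues of $\bm B$. Define
\begin{equation}\label{eq:phi}
\alpha_j=\Big(\alpha^2+4\min_{k\in\mathcal J}|j-k|\Big)^{1/2},\qquad
\phi(y)=y+1+4\alpha^2+8\sum_{j\ge0}\alpha_j2^j\frac{y}{y+4^j}.
\end{equation}

\begin{theorem}[General action sets]\label{thm:general}
Let Assumptions~\ref{as:budget} and~\ref{as:steps}(b) hold, and let $\psi$ be as in \eqref{eq:psi}. The strategy
\begin{equation}\label{eq:ftpl}
\bm w_t=\E\,\nabla\psi\big(\bm S_{t-1}+\phi(\bm P_{t-1})^{1/2}\bm Z\big)
\end{equation}
guarantees, for every $T$,
\[
\psi(\bm S_T)-\sum_{t=1}^T\ip{\bm w_t}{\bm g_t}\le\G(\psi,\bm B)+C\sqrt{\log(2d)}\;\omega(\K).
\]
\end{theorem}

See Appendix~\ref{app:general} for the proof. The error depends on none of $T$, $\bm B$ and $\psi$. For $\K=[-1,1]$ and $B=T$ it is a universal constant, which matches the lower bound of \citet{zhang} and removes the $\log T$ from their upper bound. As another example, suppose that $\K$ is a symmetric convex body and $|\ip{\bm w}{\bm g_t}|\le1$ on $\K$. In John's position we have $\|\bm g_t\|_2\le1$ and $\omega(\K)\le d$, so the error is $O(d\sqrt{\log 2d})$.

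Replacing the expectation in \eqref{eq:ftpl} by one fresh sample preserves the guarantee in expectation, provided $\bm g_t$ is chosen without seeing that sample. A round then requires one evaluation of $\phi(\bm P_{t-1})^{1/2}$ and one solution of the optimization problem \eqref{eq:psi}. The method belongs to the family of perturbed-leader and random-playout algorithms \citep{kalai,rakhlin,alst}. What is specific to it is the covariance $\phi(\bm P_t)$, whose decrease pays for the third-order error at every scale of the remaining budget.

Our lower bounds show that the Gaussian value is also the right answer at a finite horizon, and that the error terms are needed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\K$ be the simplex in dimension $N\ge2$.
\begin{enumerate}
\item[(i)] Suppose $\bm B=\sum_{t=1}^T\bm a_t\bm a_t^\top$ with $\osc(\bm a_t)\le1$. Under Assumption~\ref{as:steps}(a), for every $\bm c$,
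\[
\V_T(\psi_{\bm c},\bm B)\ge\G(\psi_{\bm c},\bm B)-8\log N.
\]
\item[(ii)] Under either part of Assumption~\ref{as:steps}, as $b$ ranges over the integers,
\[
\liminf_{b\to\infty}\big\{\V(\psi_{\bm0},b\bm I)-\G(\psi_{\bm0},b\bm I)\big\}\ge\frac13\Big(\E\big[(\max_iZ_i)^2\big]-1\Big).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The right side in (ii) equals $(\frac23+o(1))\log N$ as $N\to\infty$. The simplex has Gaussian width of order $\sqrt{\log N}$, so this matches the error in both Theorem~\ref{thm:experts} and Theorem~\ref{thm:general} up to a constant factor.

\subsection{General Gaussian comparison bounds}\label{sec:comparison}

Smoothing a test function by a Gaussian whose covariance is the remaining quadratic variation is a known device in martingale limit theorems; see \citet{rollin} in one dimension and \citet{wu} in several. Its error is a sum of third derivatives. Uniform bounds on these derivatives deteriorate when the remaining covariance is nearly singular. The next lemma gives a bound that adapts to the current weights.

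\begin{lemma}[Third derivatives and Fisher information]\label{lem:fisher}
Let $\bm P\succeq\bm0$ and $\bm z,\bm g,\bm u\in\R^N$, and write $\bm p=\bm p_{\bm P}(\bm z)$. Then
\[
\big|\ip{\bm u}{\partial_{\bm g}^2\bm p}\big|\le\osc(\bm u)\,\mathcal I,\qquad\text{where}\quad
\mathcal I:=\sum_{i=1}^N\frac{(\partial_{\bm g}p_i)^2}{p_i}.
\]
\end{lemma}

The lemma, proved in Appendix~\ref{app:fisher}, rests on the log-concavity of each weight. Informally, a step causes an approximation error only to the extent that it reveals which expert will finish first, and at most $\log N$ nats can be revealed. The logarithmic term in \eqref{eq:fixed} turns this accounting into an inequality for individual sequences.

\begin{proposition}[One-step inequalities]\label{prop:step}
Let $\osc(\bm g)\le1$ and $\bm P\succeq\bm g\bm g^\top$. If $(\lambda,\mu)=(2,2)$, then for all $\bm x$,
\[
U(\bm x+\bm g,\bm P-\bm g\bm g^\top)\le U(\bm x,\bm P)+\ip{\bm q(\bm x,\bm P)}{\bm g}.
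\]
If $(\lambda,\mu)=(-2,8)$, the reverse inequality holds.
\end{proposition}

The proof is in Appendix~\ref{app:step}. Summing along a martingale gives the following result (Appendix~\ref{app:experts}).

\begin{corollary}[Expected maxima of martingales]\label{cor:martingale}
Let $\bm g_1,\ldots,\bm g_T$ be martingale differences in $\R^N$ with $\osc(\bm g_t)\le1$ and $\sum_t\bm g_t\bm g_t^\top=\bm B$ almost surely, where $\bm B$ is deterministic. For every $\bm c\in\R^N$,
\[
-8\log N\le\E\,\psi_{\bm c}(\bm S_T)-\G(\psi_{\bm c},\bm B)\le4\log N.
\]
The upper bound only requires $\sum_t\bm g_t\bm g_t^\top\preceq\bm B$.
\end{corollary}

For $\bm g_t=\epsilon_t\bm a_t$, the corollary says that the unnormalized Rademacher and Gaussian complexities of any $N$ functions with values in $[0,1]$ differ by at most $8\log N$. The corresponding bound of \citet{talagrand} has order $T^{1/4}\log^{3/4}N$. The Wasserstein bound of \citet{wu} covers all Lipschitz test functions and fixes the predictable quadratic variation, whereas we treat maxima and fix the realized one. For Rademacher sums the two variations coincide, and their error is at least of order $N\log T$.

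\section{Application to supervised prediction}

\subsection{Transductive classification}

Let $\mathcal H$ be a class of $\{0,1\}$-valued functions with VC dimension $V$. Let $x_1,\ldots,x_T$ be a known pool of points, with $T\ge V\ge1$. In each round an adaptive adversary selects an unused member of the pool and its label. Regret is the learner's expected number of mistakes minus that of the best $h\in\mathcal H$. Define
\[
\mathfrak R=\E\max_{h\in\mathcal H}\sum_{j=1}^T\epsilon_jh(x_j),\qquad
\mathfrak G=\E\max_{h\in\mathcal H}\sum_{j=1}^TZ_jh(x_j).
\]
If the order is fixed and known and predictions are unrestricted, the minimax regret is exactly $\mathfrak R$ \citep{cfhhsw}. The forecasters of \citet{cs} and \citet{rakhlin} for transductive problems use the current point to form their prediction. We consider a \emph{proper} learner, which must announce a distribution over $\mathcal H$ before the point is selected.

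\begin{theorem}[Proper transductive learning]\label{thm:vc}
There is a proper learner whose regret, for every order and all labels, is at most
\[
\mathfrak G+4V\log\frac{eT}V\;\le\;\mathfrak R+12V\log\frac{eT}V .
\]
\end{theorem}

The proof is in Appendix~\ref{app:vc}. Since $\mathfrak R$ can be of order $\sqrt{VT}$, properness and ignorance of the order together cost only a lower-order term.

\subsection{Linear prediction with Markovian features}

Let $\bm a_t=\bm a(s_t)$, where $(s_t)$ is a stationary Markov chain with spectral gap $1-\rho>0$ and $\|\bm a(\cdot)\|_2\le1$. Assume $\bm\Sigma:=\E\,\bm a_t\bm a_t^\top\succeq\sigma_0\bm I$ for some $\sigma_0>0$. The learner plays $\bm w_t\in\K$ before seeing $\bm a_t$ and pays $\ell_t(\ip{\bm w_t}{\bm a_t})$. The losses $\ell_t$ are convex and $1$-Lipschitz, and may depend on the entire feature sequence. The learner knows $T$ and $\rho$, but not $\bm\Sigma$.

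\begin{theorem}[Markovian features]\label{thm:markov}
For every $\delta\in(0,1)$ there is a strategy such that, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\ell_t(\ip{\bm w_t}{\bm a_t})-\min_{\bm w\in\K}\sum_{t=1}^T\ell_t(\ip{\bm w}{\bm a_t})
\le\sqrt T\,\omega(\bm\Sigma^{1/2}\K)+\frac{C\,\omega(\K)}{\sigma_0}\sqrt{\frac{\log(4d/\delta)}{1-\rho}}\;T^{1/4}.
\]
Conversely, for the losses $\ell_t(y)=-\epsilon_ty$, every learner has expected regret $\sqrt T\,\omega(\bm\Sigma^{1/2}\K)+o(\sqrt T)$.
\end{theorem}

The strategy estimates a budget during the first $\lceil\sqrt T\rceil$ rounds and then runs \eqref{eq:ftpl}. Details are in Appendix~\ref{app:markov}.

\section{Discussion and future directions}

We have shown that, once the Gram matrix of the gains is bounded in advance, a single Gaussian expectation determines the attainable regret tradeoffs up to an error that is independent of the horizon.

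Several questions remain. The best coefficient of $\log N$ in Theorem~\ref{thm:experts} lies between $2/3$ and $4$, and we do not know its value. That strategy also keeps a weight for every expert. For combinatorial classes one would like the same guarantee from an optimization oracle, as in Theorem~\ref{thm:general}. Finally, our results need a budget that is supplied or can be estimated. We do not know whether the $T^{1/4}$ cost of estimation in Theorem~\ref{thm:markov} is necessary.

\appendix

\section{Preliminary facts}

\subsection{Gaussian smoothing}

If $f$ is convex, Jensen's inequality shows that $\E f(\bm x+\bm Q^{1/2}\bm Z)$ is non-decreasing in $\bm Q$ for the semidefinite order.

Next, let $\bm Q,\bm R\succeq\bm0$, $\bm Q_r=\bm Q+(1-r)^2\bm R$ and $f_r(\bm x)=\E f(\bm x+\bm Q_r^{1/2}\bm Z)$. Suppose that $f$ is smooth with bounded derivatives of every positive order, or that $f$ is Lipschitz and $\bm Q\succ\bm0$. Write the noise as $\bm Q^{1/2}\bm Z+(1-r)\bm R^{1/2}\bm Z'$ with an independent copy $\bm Z'$. Then $f_r(\bm x)$ is seen to be smooth in $(\bm x,r)$, and integration by parts in $\bm Z'$ gives
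\begin{equation}\label{eq:heat}
\partial_rf_r=-(1-r)\,\Tr(\bm R\,\nabla^2f_r).
\end{equation}

\subsection{Algebraic facts}

We use the operator monotonicity of $y\mapsto\sqrt y$ and of $y\mapsto-1/y$. The telescoping argument in the next lemma is the one that \citet{wu} use with the logarithm in place of $f$.

\begin{lemma}\label{lem:klein}
Under Assumption~\ref{as:budget}, every continuous non-increasing $\theta:[0,\infty)\to[0,\infty)$ satisfies
\[
\sum_{t=1}^T\bm g_t^\top\theta(\bm P_{t-1})\,\bm g_t\le d\int_0^\infty\theta(y)\,\mathrm dy .
\]
\end{lemma}

\begin{proof}
The function $f(y)=\int_0^y\theta$ is concave and non-negative. Klein's inequality \citep[Theorem~2.11]{carlen} states that $\Tr f(\bm P')\le\Tr f(\bm P)+\Tr\big(f'(\bm P)(\bm P'-\bm P)\big)$. Hence the $t$th summand is at most $\Tr f(\bm P_{t-1})-\Tr f(\bm P_t)$, and the sum is at most $\Tr f(\bm B)$.
\end{proof}

\subsection{Other basic facts}

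\begin{theorem}[\citealp{prekopa}]\label{thm:prekopa}
If $f(\bm x,\bm y)$ is jointly log-concave and integrable in $\bm y$, then $\bm x\mapsto\int f(\bm x,\bm y)\,\mathrm d\bm y$ is log-concave.
\end{theorem}

\begin{theorem}[{\citealp[Chapter~VII]{petrov}}]\label{thm:edgeworth}
Consider i.i.d.\ variables with mean zero, variance one, finite third moment $\kappa_3$ and a bounded density. Let $f_b$ be the density of the sum of $b$ of them divided by $\sqrt b$, and let $\varphi$ be the standard normal density. Then
\[
\sup_y\,(1+|y|^3)\Big|f_b(y)-\varphi(y)\Big(1+\frac{\kappa_3(y^3-3y)}{6\sqrt b}\Big)\Big|=o(b^{-1/2}).
\]
\end{theorem}

We say that a stationary Markov chain has spectral gap $1-\rho$ if its transition operator has norm at most $\rho$ on square-integrable functions of mean zero.

\begin{theorem}[\citealp{neeman,wu}]\label{thm:hoeffding}
Let $(s_t)$ be such a chain. Let $\bm X(\cdot)$ take values in the symmetric $d\times d$ matrices, with $\E\bm X(s_1)=\bm0$ and spectral norm at most one. There is a universal $C_0\ge1$ such that, with probability at least $1-\delta$,
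\[
\Big\|\frac1n\sum_{t=1}^n\bm X(s_t)\Big\|\le C_0\sqrt{\frac{\log(2d/\delta)}{(1-\rho)n}}.
\]
\end{theorem}

\section{Proof of the general results}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

Let $\bm s$ be the random probability vector with $s_i\propto\pi_i\exp((\bm z+\bm P^{1/2}\bm Z)_i/\mu)$. Differentiating \eqref{eq:F} gives $\bm p=\bm p_{\bm P}(\bm z)=\E\bm s$. With $\bm D=\mathsf{diag}(\bm p)$ and $\bm H=\nabla^2F_{\bm P}(\bm z)$, it also gives $\mu\bm H=\bm D-\E\bm s\bm s^\top$. Consequently,
\begin{equation}\label{eq:hessian}
\bm0\preceq\bm H\preceq\bm D/\mu,\qquad \mu\bm D^{-1}\bm H=\bm I-\bm M,
\end{equation}
where $\bm M=\bm D^{-1}\E\bm s\bm s^\top$ has non-negative entries and unit row sums. Thus $\bm M$ increases neither the maximum norm nor the oscillation of a vector. Put $\kappa=\lambda/\mu$. The following lemma is proved in Appendix~\ref{app:fixed}.

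\begin{lemma}\label{lem:fixed}
Let $\kappa>-1/2$. Equation~\eqref{eq:fixed} has a unique solution, and the Jacobian $\bm I+\lambda\bm D^{-1}\bm H$ of its left side is invertible. Moreover, $U(\bm x,\bm P)\le F_{\bm P}(\bm x)$ if $\lambda\ge0$, and $U(\bm x,\bm P)\ge F_{\bm P}(\bm x)$ if $\lambda\le0$.
\end{lemma}

\paragraph{Step 1: an interpolation.}
For $r\in[0,1]$, let $\bm P(r)=\bm P-\bm g\bm g^\top+(1-r)^2\bm g\bm g^\top\succeq\bm0$. Let $\bm z_r$ and $\bm p_r=\bm p_{\bm P(r)}(\bm z_r)$ solve
\begin{equation}\label{eq:path}
\bm z_r+\lambda\log(\bm p_r/\bm\pi)=\bm x+r\bm g .
\end{equation}
They are smooth in $r$ by Lemma~\ref{lem:fixed} and the implicit function theorem. Define
\[
G(r)=F_{\bm P(r)}(\bm z_r)+(1-r)\ip{\bm p_r}{\bm g}.
\]
Then $G(0)=U(\bm x,\bm P)+\ip{\bm q(\bm x,\bm P)}{\bm g}$ and $G(1)=U(\bm x+\bm g,\bm P-\bm g\bm g^\top)$. It suffices to find the sign of $G'$.

\paragraph{Step 2: computing the derivative.}
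Evaluate $\bm D$ and $\bm H$ at $(\bm z_r,\bm P(r))$. At the same point, let $\bm m=\partial_{\bm g}\bm p=\bm H\bm g$ and $\bm n=\partial_{\bm g}^2\bm p$, so that $\mathcal I=\bm m^\top\bm D^{-1}\bm m$. Dots denote total derivatives in $r$. By \eqref{eq:path} and \eqref{eq:heat},
\begin{equation}\label{eq:dots}
\dot{\bm z}=\bm g-\lambda\bm D^{-1}\dot{\bm p},\qquad \dot{\bm p}=\bm H\dot{\bm z}-(1-r)\bm n .
\end{equation}
The entries of $\dot{\bm p}$ sum to zero, so $\ip{\bm p_r}{\dot{\bm z}}=\ip{\bm p_r}{\bm g}$. Using \eqref{eq:heat} again,
\[
G'(r)=\ip{\bm p_r}{\dot{\bm z}}-(1-r)\ip{\bm m}{\bm g}-\ip{\bm p_r}{\bm g}+(1-r)\ip{\dot{\bm p}}{\bm g}=(1-r)\ip{\dot{\bm p}-\bm m}{\bm g}.
\]
Eliminating $\dot{\bm z}$ from \eqref{eq:dots} gives $(\bm I+\lambda\bm H\bm D^{-1})\dot{\bm p}=\bm m-(1-r)\bm n$. Set $\bm u=(\bm I+\lambda\bm D^{-1}\bm H)^{-1}\bm g$. Then
\[
\ip{\dot{\bm p}}{\bm g}=\ip{\bm m-(1-r)\bm n}{\bm u},\qquad \bm g-\bm u=\lambda(\bm D+\lambda\bm H)^{-1}\bm m .
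\]
Therefore
\begin{equation}\label{eq:Gprime}
G'(r)=-(1-r)\Big\{\underbrace{\lambda\,\bm m^\top(\bm D+\lambda\bm H)^{-1}\bm m}_{I_1}+\underbrace{(1-r)\ip{\bm n}{\bm u}}_{I_2}\Big\}.
\end{equation}

\paragraph{Step 3: comparing $I_1$ and $I_2$.}
By \eqref{eq:hessian}, $(1+\kappa)\bm u=\bm g+\kappa\bm M\bm u$. Taking oscillations gives $(1+\kappa-|\kappa|)\osc(\bm u)\le1$. Lemma~\ref{lem:fisher} then yields
\[
|I_2|\le\frac{\mathcal I}{1+\kappa-|\kappa|}.
\]
If $(\lambda,\mu)=(2,2)$, then $\kappa=1$ and $|I_2|\le\mathcal I$. Also $\bm D+2\bm H\preceq2\bm D$ by \eqref{eq:hessian}, so $I_1\ge\mathcal I$. Hence $G'\le0$.

If $(\lambda,\mu)=(-2,8)$, then $\kappa=-1/4$ and $|I_2|\le2\mathcal I$. Also $\frac34\bm D\preceq\bm D-2\bm H\preceq\bm D$, so $I_1\le-2\mathcal I$. Hence $G'\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:experts} and Corollary~\ref{cor:martingale}}\label{app:experts}

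\paragraph{Upper bounds.}
Take $\lambda=\mu=2$ and put $\bm x=\bm S_T-\bm c$. Summing Proposition~\ref{prop:step} over the rounds and applying Lemma~\ref{lem:fixed},
\[
U(\bm x,\bm P_T)-\sum_{t=1}^T\ip{\bm w_t}{\bm g_t}\le U(-\bm c,\bm B)\le F_{\bm B}(-\bm c)\le\G(\psi_{\bm c},\bm B).
\]
The last inequality holds because $\bm\pi$ is a probability vector. Let $\bm z$ solve \eqref{eq:fixed} at $(\bm x,\bm P_T)$. Keeping only the $i$th term in \eqref{eq:F} gives $U(\bm x,\bm P_T)\ge z_i-2\log(1/\pi_i)$. Since $p_i\le1$, equation \eqref{eq:fixed} gives $z_i\ge x_i-2\log(1/\pi_i)$. This proves the regret bound.

The bounds on $\V$ follow from the uniform prior and \eqref{eq:easy}. For martingale differences, $\E\ip{\bm w_t}{\bm g_t}=0$, which gives the upper bound of the corollary.

\paragraph{Lower bound of the corollary.}
Take $(\lambda,\mu)=(-2,8)$ and the uniform prior, and define $\bm w_t$ by the same formula. Now $\bm P_T=\bm0$. Proposition~\ref{prop:step} and Lemma~\ref{lem:fixed} give
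\[
U(\bm x,\bm0)-\sum_{t=1}^T\ip{\bm w_t}{\bm g_t}\ge U(-\bm c,\bm B)\ge F_{\bm B}(-\bm c)\ge\G(\psi_{\bm c},\bm B)-8\log N .
\]
At $\bm P=\bm0$ we have $\log(p_i/\pi_i)=(z_i-U)/8$, where $U=U(\bm x,\bm0)=F_{\bm0}(\bm z)$. Equation~\eqref{eq:fixed} thus reads $x_i-U=\frac34(z_i-U)$. Since $\max_iz_i\ge U$, we get $\psi_{\bm c}(\bm S_T)=\max_ix_i\ge U$. Taking expectations finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Translating $\K$ subtracts a linear function from $\psi$ and leaves both sides of the claim unchanged. We may therefore assume $\bm0\in\K$. Then $\psi$ is $L$-Lipschitz with $L=\mathsf{diam}(\K)$. Considering the width of a segment in $\K$ shows that $L\le\sqrt{2\pi}\,\omega(\K)$.

Let $\Phi_{\bm Q}(\bm x)=\E\psi(\bm x+\bm Q^{1/2}\bm Z)$, so that $\bm w_t=\nabla\Phi_{\phi(\bm P_{t-1})}(\bm S_{t-1})\in\K$. The next lemma is proved in Appendix~\ref{app:third}.

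\begin{lemma}\label{lem:third}
Let $\bm Q\succ\bm0$, $a>0$, $\sigma>0$ and $\|\bm h\|_{\bm Q^{-1}}\le\sigma$. Write $\bm H=\nabla^2\Phi_{\bm Q}(\bm x)$ and $\T=\nabla^3\Phi_{\bm Q}(\bm x)$. For all $\bm v,\bm v'$,
\[
|\T[\bm h,\bm v,\bm v']|\le\tfrac12\big(\|\bm v\|_{\bm W}^2+\|\bm v'\|_{\bm W}^2\big),\qquad
\text{where}\quad\bm W=\sigma\big(a\bm H+3Le^{-a^2/4}\bm Q^{-1/2}\big).
\]
\end{lemma}

Fix a round with $\bm g=\bm g_t\ne\bm0$, and write $\bm x=\bm S_{t-1}$, $\bm P=\bm P_{t-1}$ and $\bm P'=\bm P_t$.

\paragraph{Step 1: the decrease of the covariance.}
For $j\ge0$, define $\bm v_j=4^j(\bm P+4^j\bm I)^{-1}\bm g$, which has norm at most one. Since $\bm P+4^j\bm I\succeq2\bm g\bm g^\top$, we have $\bm g^\top(\bm P+4^j\bm I)^{-1}\bm g\le1/2$. The Sherman--Morrison formula, applied to each term of \eqref{eq:phi}, gives
\begin{equation}\label{eq:R}
\phi(\bm P)-\phi(\bm P')=\bm g\bm g^\top+\bm R,\qquad
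\bm R=8\sum_{j\ge0}\beta_j\alpha_j2^{-j}\,\bm v_j\bm v_j^\top,\qquad\beta_j\in[1,2].
\end{equation}

\paragraph{Step 2: an interpolation.}
Let $\bm Q_r=\phi(\bm P')+(1-r)^2(\bm g\bm g^\top+\bm R)$. Because $\bm P'+\bm I\succeq\bm P$,
\begin{equation}\label{eq:floor}
\bm Q_r\succeq\bm P+4\alpha^2\bm I\succeq\bm P+\bm I .
\end{equation}
Define $G(r)=\Phi_{\bm Q_r}(\bm x+r\bm g)+(1-r)\,\partial_{\bm g}\Phi_{\bm Q_r}(\bm x+r\bm g)$. Then
\[
G(1)-G(0)=\Phi_{\phi(\bm P_t)}(\bm S_t)-\Phi_{\phi(\bm P_{t-1})}(\bm S_{t-1})-\ip{\bm w_t}{\bm g_t}.
\]
Let $\bm H$ and $\T$ be the second and third derivatives of $\Phi_{\bm Q_r}$ at $\bm x+r\bm g$. Write $\T[\bm g,\bm R]=\sum_{k,l}R_{kl}\T[\bm g,\bm e_k,\bm e_l]$. When we differentiate using \eqref{eq:heat}, the terms $\bm g^\top\bm H\bm g$ cancel, leaving
\begin{equation}\label{eq:Gprime2}
G'(r)=-(1-r)\big\{\Tr(\bm H\bm R)+(1-r)\T[\bm g,\bm g,\bm g]+(1-r)\T[\bm g,\bm R]\big\}.
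\end{equation}

\paragraph{Step 3: bounding $\T[\bm g,\bm g,\bm g]$.}
Put $\bm v_{-1}=\bm0$ and $\bm h_j=\bm v_j-\bm v_{j-1}$. By \eqref{eq:floor}, for $j\ge1$,
\[
\|\bm h_j\|_{\bm Q_r^{-1}}\le\sup_{y\ge0}\frac{3\cdot4^{j-1}\sqrt y}{(y+4^j)(y+4^{j-1})}\le\frac34\sup_{y\ge0}\frac{\sqrt y}{y+4^{j-1}}\le2^{-j}.
\]
The bound $2^{-j}$ also holds for $j=0$. Since $\bm v_j\to\bm g$ and $\T$ is symmetric, telescoping gives
\[
\T[\bm g,\bm g,\bm g]=\sum_{j\ge0}\big(\T[\bm h_j,\bm v_j,\bm v_j]+\T[\bm h_j,\bm v_j,\bm v_{j-1}]+\T[\bm h_j,\bm v_{j-1},\bm v_{j-1}]\big).
\]
Apply Lemma~\ref{lem:third} to the $j$th summand with $\sigma=2^{-j}$ and $a=\alpha_j$, and call the resulting matrix $\bm W_j$. The summand is at most $\frac32(\|\bm v_j\|_{\bm W_j}^2+\|\bm v_{j-1}\|_{\bm W_j}^2)$ in absolute value. We have $|\alpha_{j+1}^2-\alpha_j^2|\le4\le\alpha_j^2$, and so $\bm W_{j+1}\preceq\frac e2\bm W_j$. Since $\frac32(1+\frac e2)\le4$, equations \eqref{eq:R} and \eqref{eq:floor} give
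\begin{equation}\label{eq:cubic}
|\T[\bm g,\bm g,\bm g]|\le4\sum_{j\ge0}\|\bm v_j\|_{\bm W_j}^2\le\frac12\Tr(\bm H\bm R)+12L\sum_{j\ge0}e^{-\alpha_j^2/4}\,\bm g^\top\theta_j(\bm P)\,\bm g ,
\end{equation}
where
\[
\theta_j(y)=\frac{2^{-j}}{\sqrt{y+1}}\Big(\frac{4^j}{y+4^j}\Big)^2,\qquad
\int_0^\infty\theta_j(y)\,\mathrm dy\le\int_0^\infty\frac{\mathrm dy}{\sqrt y\,(1+y)^2}=\frac\pi2 .
\]

\paragraph{Step 4: bounding $\T[\bm g,\bm R]$.}
Let $\sigma=\|\bm g\|_{(\bm P+4\alpha^2\bm I)^{-1}}\le1/(2\alpha)$. Apply Lemma~\ref{lem:third} with $\bm h=\bm g$ and $a=1/(2\sigma)$ to each rank-one term of $\bm R$. This gives
\[
|\T[\bm g,\bm R]|\le\frac12\Tr(\bm H\bm R)+3L\sigma e^{-1/(16\sigma^2)}\,\Tr(\bm Q_r^{-1/2}\bm R).
\]
Since $0\in\mathcal J$, we have $\alpha_j\le\alpha+2\sqrt j$. Hence $\Tr(\bm R)\lesssim\alpha$, and $\Tr(\bm Q_r^{-1/2}\bm R)\lesssim1$ by \eqref{eq:floor}. Next, $e^{-1/(32\sigma^2)}$ is at most $e^{-\alpha^2/8}$ and also at most $C\sigma^3$. Finally, the Cauchy--Schwarz inequality gives $\sigma^4\le\bm g^\top(\bm P+\bm I)^{-2}\bm g$. Together these bounds yield
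\begin{equation}\label{eq:mixed}
|\T[\bm g,\bm R]|\le\frac12\Tr(\bm H\bm R)+CLe^{-\alpha^2/8}\,\bm g^\top(\bm P+\bm I)^{-2}\bm g .
\end{equation}

\paragraph{Step 5: summing over the rounds.}
Convexity gives $\Tr(\bm H\bm R)\ge0$. By \eqref{eq:Gprime2}, $G(1)-G(0)$ is therefore at most the sum of the last terms in \eqref{eq:cubic} and \eqref{eq:mixed}, neither of which depends on $r$. By Lemma~\ref{lem:klein}, their total over all rounds is at most
\[
CLd\Big(\sum_{j\ge0}e^{-\alpha_j^2/4}+e^{-\alpha^2/8}\Big)\le CLd\Big(\frac{3(d+1)}{4d^2}+\frac1{2d}\Big)\lesssim L .
\]
Here we used $|\mathcal J|\le d+1$ and $\sum_{k\in\mathbb Z}e^{-|k|}\le3$. Jensen's inequality gives $\psi(\bm S_T)\le\Phi_{\phi(\bm P_T)}(\bm S_T)$, so
\[
\psi(\bm S_T)-\sum_{t=1}^T\ip{\bm w_t}{\bm g_t}\le\Phi_{\phi(\bm B)}(\bm0)+CL .
\]

\paragraph{Step 6: completing the proof.}
Let $b$ be an eigenvalue of $\bm B$, and let $k=\lceil\log_4(1+b)\rceil\in\mathcal J$. Then $\alpha_j\le\alpha+2\sqrt{|j-k|}$ and $2^jb/(b+4^j)\le2^{k-|j-k|}$. The series in \eqref{eq:phi} is thus at most $C\alpha2^k\lesssim\alpha(1+\sqrt b)$ at $y=b$. It follows that $\phi(\bm B)\preceq(\bm B^{1/2}+C\alpha\bm I)^2$. By \eqref{eq:psi}, $\psi(\bm x+\bm y)\le\psi(\bm x)+\sup_{\bm w\in\K}\ip{\bm w}{\bm y}$. Hence
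\[
\Phi_{\phi(\bm B)}(\bm0)\le\E\,\psi(\bm B^{1/2}\bm Z+C\alpha\bm Z)\le\G(\psi,\bm B)+C\alpha\,\omega(\K).
\]
Since $L\lesssim\omega(\K)$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Part (i) follows from \eqref{eq:random} and Corollary~\ref{cor:martingale} with $\bm g_t=\epsilon_t\bm a_t$. We turn to part (ii).

\paragraph{A skewed adversary.}
Fix an integer $b\ge1$ and $\eta\in(0,1)$. Let $\xi$ equal $\eta$ with probability $1/(1+\eta)$ and $-1$ otherwise, so that $\E\xi=0$. The adversary treats the experts in turn. For expert $i$ it plays $\lfloor\eta^{-3/2}\rfloor$ independent copies of $\xi\bm e_i$, except that it plays $\bm0$ once $b$ negative values have occurred for that expert.

These gains are martingale differences, and their Gram matrix is at most $(b+\sqrt\eta)\bm I$. After multiplication by $(1+\sqrt\eta/b)^{-1/2}$, they satisfy Assumption~\ref{as:budget} with $\bm B=b\bm I$, as well as both step bounds in Assumption~\ref{as:steps}.

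As $\eta\to0$, the gain accumulated before each negative value converges in law to a standard exponential variable. The totals of the experts therefore converge in law to $\Gamma_i-b$, where $\Gamma_1,\ldots,\Gamma_N$ are independent sums of $b$ standard exponentials. The totals are at least $-b$, so \eqref{eq:random} and Fatou's lemma give
\[
\V(\psi_{\bm0},b\bm I)\ge\E\max_i(\Gamma_i-b).
\]

\paragraph{Expanding the maximum.}
A centered exponential variable has $\kappa_3=2$. The remainder in Theorem~\ref{thm:edgeworth} has absolute integral $o(b^{-1/2})$ against the weight $1+|y|$. Multiplying the $N$ densities, with $N$ fixed, we obtain
\[
\E\max_i(\Gamma_i-b)=\sqrt b\;\E\max_iZ_i+\frac13\sum_{k=1}^N\E\big[(Z_k^3-3Z_k)\max_iZ_i\big]+o(1).
\]
The first term is $\G(\psi_{\bm0},b\bm I)$. By Gaussian integration by parts, the $k$th expectation in the sum equals $\E[(Z_k^2-1)\mathbf 1\{Z_k=\max_iZ_i\}]$. These add up to $\E[(\max_iZ_i)^2]-1$. \qed

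\section{Proof of results regarding supervised prediction}

\subsection{Proof of Theorem~\ref{thm:vc}}\label{app:vc}

Take one expert for each restriction of $\mathcal H$ to the pool. By the Sauer--Shelah lemma there are $N\le(eT/V)^V$ of them. Let $\bm a_j\in\R^N$ have entries $h(x_j)-\frac12$. If the adversary selects $x_j$ with label $y$, the vector of mistakes is $\frac12\bm1-\bm g$ with $\bm g=(2y-1)\bm a_j$.

These gains have oscillation at most one. Their Gram matrix is $\bm B=\sum_j\bm a_j\bm a_j^\top$, whatever the order and the labels. Moreover, $\G(\psi_{\bm0},\bm B)=\mathfrak G$ and $\E\psi_{\bm0}(\sum_j\epsilon_j\bm a_j)=\mathfrak R$. Theorem~\ref{thm:experts} gives regret at most $\mathfrak G+4\log N$, and Corollary~\ref{cor:martingale} gives $\mathfrak G\le\mathfrak R+8\log N$. \qed

\subsection{Proof of Theorem~\ref{thm:markov}}\label{app:markov}

Let $\bm g_t=-\ell_t'\bm a_t$, where $\ell_t'\in[-1,1]$ is a subgradient of $\ell_t$ at $\ip{\bm w_t}{\bm a_t}$. By convexity it suffices to bound the linear regret for these gains. They satisfy $\bm g_t\bm g_t^\top\preceq\bm a_t\bm a_t^\top$. Put
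\[
n=\lceil\sqrt T\rceil,\qquad\widehat{\bm\Sigma}_k=\frac1k\sum_{t\le k}\bm a_t\bm a_t^\top,\qquad
\beta=C_0\sqrt{\frac{\log(4d/\delta)}{1-\rho}}.
\]
In the first $n$ rounds, run online gradient descent \citep{zinkevich}. Its regret is at most $\mathsf{diam}(\K)\sqrt n\lesssim\omega(\K)T^{1/4}$. Then start the strategy \eqref{eq:ftpl} with $c=0$ and $\bm B=T(\widehat{\bm\Sigma}_n+2\beta n^{-1/2}\bm I)$. If this budget is ever exceeded, play arbitrarily.

By Theorem~\ref{thm:hoeffding}, with probability at least $1-\delta$ both $\widehat{\bm\Sigma}_n$ and $\widehat{\bm\Sigma}_T$ lie within $\beta/\sqrt n$ of $\bm\Sigma$ in spectral norm. On this event,
\[
\sum_{t>n}\bm g_t\bm g_t^\top\preceq T\widehat{\bm\Sigma}_T\preceq\bm B\preceq T\Big(1+\frac{3\beta}{\sigma_0\sqrt n}\Big)\bm\Sigma .
\]
Theorem~\ref{thm:general} then bounds the regret in the remaining rounds by
\[
\sqrt T\Big(1+\frac{3\beta}{2\sigma_0\sqrt n}\Big)\omega(\bm\Sigma^{1/2}\K)+C\sqrt{\log(2d)}\,\omega(\K).
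\]
The upper bound follows from $\omega(\bm\Sigma^{1/2}\K)\le\omega(\K)$, $\sqrt{T/n}\le T^{1/4}$ and $\sigma_0\le1$.

For $\ell_t(y)=-\epsilon_ty$, every learner has expected regret $\E\sup_{\bm w\in\K}\ip{\bm w}{\sum_t\epsilon_t\bm a_t}$. Theorem~\ref{thm:hoeffding} and the Borel--Cantelli lemma give $\widehat{\bm\Sigma}_T\to\bm\Sigma$ almost surely. Lindeberg's theorem, applied conditionally on the features, shows that $T^{-1/2}\sum_t\epsilon_t\bm a_t$ converges in law to $\mathcal N(\bm0,\bm\Sigma)$. Its second moment is at most one, so expectations of Lipschitz functions converge as well. \qed

\section{Proof of supporting lemmas}

\subsection{Proof of Lemma~\ref{lem:fisher}}\label{app:fisher}

The logarithm of the weight $s_i$ from Appendix~\ref{app:step} is an affine function of $(\bm z,\bm Z)$ minus a convex one. Its product with the Gaussian density is thus jointly log-concave. By Theorem~\ref{thm:prekopa}, $p_i=\E s_i$ is log-concave in $\bm z$, which means that
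\[
\partial_{\bm g}^2p_i\le(\partial_{\bm g}p_i)^2/p_i .
\]
The weights sum to one, so $\sum_i\partial_{\bm g}^2p_i=0$. Therefore
\[
\ip{\bm u}{\partial_{\bm g}^2\bm p}=\sum_i\big(u_i-\min_ku_k\big)\,\partial_{\bm g}^2p_i\le\osc(\bm u)\sum_i\frac{(\partial_{\bm g}p_i)^2}{p_i}.
\]
Replacing $\bm u$ by $-\bm u$ gives the other inequality. \qed

\subsection{Proof of Lemma~\ref{lem:fixed}}\label{app:fixed}

Equation~\eqref{eq:fixed} says that $\bm z$ is a fixed point of
\[
\bm z\mapsto\frac{\bm x+\kappa\bm z-\lambda\log(\bm p_{\bm P}(\bm z)/\bm\pi)}{1+\kappa}.
\]
By \eqref{eq:hessian}, this map has Jacobian $\frac{\kappa}{1+\kappa}\bm M$. Since $|\kappa|<1+\kappa$, it is a contraction in the maximum norm and has a unique fixed point. The same inequality shows that $\bm I+\lambda\bm D^{-1}\bm H=(1+\kappa)\bm I-\kappa\bm M$ is invertible.

Now fix $\bm x$, $\bm P$ and $\mu$. The solution is smooth in $\lambda$, and its derivative satisfies $\dot{\bm z}+\lambda\bm D^{-1}\dot{\bm p}+\log(\bm p/\bm\pi)=\bm0$. Take the inner product with $\bm p$ and use $\sum_i\dot p_i=0$ to get
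\[
\frac{\partial U}{\partial\lambda}=\ip{\bm p}{\dot{\bm z}}=-\sum_ip_i\log\frac{p_i}{\pi_i}\le0 .
\]
Since $U(\bm x,\bm P)=F_{\bm P}(\bm x)$ at $\lambda=0$, both inequalities follow. \qed

\subsection{Proof of Lemma~\ref{lem:third}}\label{app:third}

Convolving $\psi$ with a Gaussian of small variance preserves convexity and the Lipschitz constant, and the derivatives of $\Phi_{\bm Q}$ converge as that variance vanishes. We may therefore assume that $\psi$ is smooth with bounded Hessian.

Let $\bm Y\sim\mathcal N(\bm0,\bm Q)$ and $\xi=\ip{\bm Q^{-1}\bm h}{\bm Y}/\sigma$, which is a centered Gaussian variable with variance at most one. Put $\chi(y)=\max\{|y|-a,0\}$. Differentiating the Gaussian density gives $\T[\bm h,\bm v,\bm v]=\sigma\E[\xi\,\partial_{\bm v}^2\psi(\bm x+\bm Y)]$. Since $\partial_{\bm v}^2\psi\ge0$ and $|\xi|\le a+\chi(\xi)$,
\begin{equation}\label{eq:J}
|\T[\bm h,\bm v,\bm v]|\le\sigma\,\bm v^\top(a\bm H+\bm J)\bm v,\qquad
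\bm J:=\E[\chi(\xi)\nabla^2\psi(\bm x+\bm Y)]\succeq\bm0 .
\end{equation}
Integration by parts in direction $\bm v$ gives
\[
\bm J\bm v=\E\Big[\nabla\psi(\bm x+\bm Y)\Big(\chi(\xi)\ip{\bm Q^{-1}\bm v}{\bm Y}-\chi'(\xi)\,\frac{\ip{\bm Q^{-1}\bm h}{\bm v}}{\sigma}\Big)\Big].
\]
The tail bound $\mathbb P(|\xi|>y)\le e^{-y^2/2}$ implies $\E\chi(\xi)^2\le2e^{-a^2/2}$. By the Cauchy--Schwarz inequality,
\[
\|\bm J\bm v\|_2\le L\|\bm v\|_{\bm Q^{-1}}\Big(\sqrt{\E\chi(\xi)^2}+\mathbb P(|\xi|>a)\Big)\le3Le^{-a^2/4}\|\bm v\|_{\bm Q^{-1}} .
\]
This says that $\bm J^2\preceq9L^2e^{-a^2/2}\bm Q^{-1}$. Operator monotonicity of the square root gives $\bm J\preceq3Le^{-a^2/4}\bm Q^{-1/2}$. By \eqref{eq:J}, $|\T[\bm h,\bm v,\bm v]|\le\|\bm v\|_{\bm W}^2$ for all $\bm v$. The lemma now follows from the identity
\[
4\,\T[\bm h,\bm v,\bm v']=\T[\bm h,\bm v+\bm v',\bm v+\bm v']-\T[\bm h,\bm v-\bm v',\bm v-\bm v']
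\]
and the parallelogram law. \qed

\end{document}
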